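# Minimax Estimation of Direct Effects from Summary Causal Graphs of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph records which of $n$ time series influence one another, but not at which lags. Ferreira and Assaad gave a criterion under which a direct effect in a linear dynamic model can be obtained from such a graph by adjustment. With maximal lag $\gamma_{max}$, their adjustment sets can contain about $p=n(\gamma_{max}+1)$ variables, so least squares needs about $p$ time points. We determine how far this can be lowered for stationary Gaussian models whose spectral density is bounded above and below.

Suppose that the graph is acyclic and that the cause and the outcome have depths $a<b$, and put $k=2^b-2^a$. For fixed depths and maximal lag, the minimax squared error from $T$ time points has order $\min\{1,\,1/T+n^{k-1}/T^k\}$ in the hardest such graph. Thus order $n^{1-1/k}$ time points are necessary and sufficient for a small fixed error. When $\gamma_{max}$ grows, the rate holds with $p$ in place of $n$, up to logarithms, if $T\ge C\gamma_{max}$ and the lag of interest is in the middle half of its range. Finally, for fixed $\gamma_{max}\ge2$ we allow cycles inside strongly connected components of bounded size. For effects meeting the criterion, the worst-case rate is unchanged up to logarithms if the effect is instantaneous, while $k$ rises to $2^b$ if it is lagged.

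## Introduction

The direct effect of one variable on another is the part of its influence that passes through no other measured variable. In a linear dynamic structural causal model (SCM) it is a single coefficient. Such coefficients are used, for instance, to locate the origin of a failure in a monitored system (Assaad, Ez-Zejjari, and Zan 2023). There the series are many, the record is short, and experts can often supply only a summary causal graph (SCG), which omits the lags.

Ferreira and Assaad (2024a) gave a graphical criterion for recovering a direct effect from an SCG, with two finite adjustment sets, and asked how the estimation could be optimized. Later work treats nonparametric direct effects (Ferreira and Assaad 2024b), the use of faithfulness (Loranchet and Assaad 2025), and the choice of efficient adjustment sets (Belciug, Ferreira, and Assaad 2025; see Henckel, Perković, and Maathuis 2022 for static graphs). These results concern the population distribution or a fixed graph with a long record. They leave open what is possible when the record is shorter than the adjustment set.

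The closest statistical results concern dense regression with $N$ independent samples in dimension $p$. With known design covariance, explained variance can be estimated with squared error of order $1/N+p/N^2$, and this is optimal (Dicker 2014; Verzelen and Gassiat 2018). With an arbitrary well-conditioned covariance, error $\varepsilon$ takes $p^{1-\Theta(1/\log(1/\varepsilon))}$ samples (Kong and Valiant 2018). Lu (2026) studies linear functionals under unknown covariance when $p$ and $N$ are proportional. An SCG lies between the known and the arbitrary case, since it leaves the covariance unknown but constrains it.

We show that SCGs produce an infinite hierarchy of exponents between these cases. First, for acyclic SCGs, we prove upper and lower bounds governed by $k=2^b-2^a$, where $a$ and $b$ are the depths of the cause and the outcome. Second, we treat SCGs whose strongly connected components have bounded size, where feedback can raise $k$ to $2^b$. All results assume Gaussian noise and a bounded spectrum. The upper bounds hold for every graph with the given depths. The lower bounds hold for complete layered graphs and apply to all estimators.

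Our estimators multiply independent covariance estimates. This device, and its variance $p^{k-1}/N^k$ at degree $k$, are found in Kong and Valiant (2018), who approximate an inverse covariance by a polynomial. Here the graph gives an exact formula of finite degree, and we prove that its cost is unavoidable. The hard models use the elimination order of cyclic reduction (Hockney 1965) and a chain of random rotations. Similar chains give the exponent $1-1/k$ in query complexity (Tal 2020; Bansal and Sinha 2021), although our proof is a coupling argument and does not use those results.

The next section sets up the problem. The two sections after it treat acyclic SCGs and SCGs with cycles. We then conclude, and the appendix contains the full proofs.

## Problem Setup

**Definition 1 (Linear dynamic SCM and SCG).** The values $V_t\in\mathbb R^n$ of $n$ series satisfy
$$V_t=\sum_{\ell=0}^{\gamma_{max}}A_\ell V_{t-\ell}+\xi_t,\qquad t\in\mathbb Z.$$
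For $X\ne Y$ and $0\le\gamma_{xy}\le\gamma_{max}$, the *direct effect* of $X_{t-\gamma_{xy}}$ on $Y_t$ is $\alpha=(A_{\gamma_{xy}})_{YX}$. The *SCG* has an edge $U\to W$ when $(A_\ell)_{WU}\neq0$ for some $\ell$. Self-loops count as cycles.

Write $z=e^{-\mathrm i\omega}$, and let $\int$ denote the average over $\omega\in[-\pi,\pi]$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Put $K(z)=I-\sum_\ell A_\ell z^\ell$.

**Assumption 1 (No hidden confounding and acyclicity).** The $\xi_t$ are independent and identically distributed with independent coordinates, and the graph of $A_0$ is acyclic.

This is the setting of Ferreira and Assaad. Finite-sample statements need quantitative assumptions as well.

**Assumption 2 (Gaussian stationary process).** The noise is $\mathcal N(0,D)$, $\det K$ has no zero in the closed unit disc, and $V$ is the stationary solution.

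With $\Gamma(j)=\mathbb E V_{t+j}V_t^\top$, the spectral density is $F=\sum_j\Gamma(j)z^j=K^{-1}DK^{-*}$.

**Assumption 3 (Bounded spectrum).** For a given $\kappa>1$, $\kappa^{-1}I\preceq F\preceq\kappa I$ at every frequency.

Assumption 3 is standard for high-dimensional series (Basu and Michailidis 2015) and imposes no sparsity. It implies that every finite collection of distinct variables has covariance with spectrum in $[\kappa^{-1},\kappa]$. The noise variances are conditional variances, so they lie in the same interval. From $F^{-1}=K^*D^{-1}K$ we get $\|K\|\le\kappa$, hence $|\alpha|\le\kappa$. We therefore clip all estimators of $\alpha$ to $[-\kappa,\kappa]$.

**Definition 2 (Minimax risk).** For an SCG $\mathcal G_s$ containing $X\to Y$, let
$$\mathrm{Risk}(\mathcal G_s)=\inf_{\hat\alpha}\ \sup\ \mathbb E\big(\hat\alpha(V_1,\dots,V_T)-\alpha\big)^2 .$$
The supremum is over models satisfying Assumptions 1–3 with SCG $\mathcal G_s$ and lags at most $\gamma_{max}$. We write
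$$p=n(\gamma_{max}+1),\qquad r_k(x,T)=\min\Big\{1,\ \frac1T+\frac{x^{k-1}}{T^k}\Big\}.$$

**Definition 3 (Depth).** A *component* is a strongly connected component of the SCG, and $\mathcal S$ denotes the component of $Y$. Contract each component to a point and delete loops. The *depth* of a vertex is the largest number of edges on a directed path ending at its component.

**Definition 4 (Layered SCGs).** The graph $\mathcal L_{n,b}$ has $n-1$ vertices divided as evenly as possible among layers $0,\dots,b-1$, and $Y$ alone in layer $b$. It contains every edge from a lower layer to a higher one. The graph $\mathcal L^\circ_{n,b}$ has in addition a self-loop at every vertex.

Theorem 1 of Ferreira and Assaad (2024a) excludes an effect along $X\to Y$ in two cases:

1. $X$ is a descendant of $Y$ and lies on a cycle that avoids $Y$.
2. Some active non-direct path from $X$ to $Y$ has all its inner vertices among the descendants of $Y$. If $\gamma_{xy}>0$, the path must also be directed and have an inner vertex.

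In their terminology a directed path, read in either direction, is active, and the path $X\rightleftarrows Y$ is non-direct. We call the remaining effects *adjustable*. These include all effects in acyclic SCGs and all effects on $Y$ in $\mathcal L^\circ_{n,b}$.

In the layered SCGs, both of their adjustment sets have $p-2$ elements. The design matrix of the regression therefore has full column rank only if $T\ge p-1$. A better choice of set need not help. If $X$ is not in layer $0$ and $\gamma_{xy}=0$, all instants of layer $0$ in $[t-\gamma_{max},t]$ are possible common parents of $X_t$ and $Y_t$. Every set blocking all non-direct paths must contain these roughly $p/b$ variables.

## Minimax Rates in Acyclic SCGs

We state the main result, explain where its exponent comes from, and then give examples.

**Theorem 1.** *Fix $\kappa>1$ and integers $0\le a<b$, and let $k=2^b-2^a$. There are constants $c,C>0$, depending only on $\kappa$ and $b$, such that the following holds under Assumptions 1–3 for $n\ge C$ and $T\ge C(\gamma_{max}+1)$.*

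1. *If $\mathcal G_s$ is any acyclic SCG on $n$ vertices in which $X$ and $Y$ have depths $a$ and $b$, then*
$$\mathrm{Risk}(\mathcal G_s)\le C\,r_k(p,T).$$
2. *If $X$ is in layer $a$ of $\mathcal L_{n,b}$, then*
$$\mathrm{Risk}(\mathcal L_{n,b})\ge c\,r_k(q,T),\qquad q=n\Big(1+\frac{\mu}{\log p}\Big),\quad \mu=\min\{\gamma_{xy},\gamma_{max}-\gamma_{xy}\}.$$

For bounded $\gamma_{max}$, the bounds agree up to constants at every lag. For arbitrary $\gamma_{max}$ and $\gamma_{max}/4\le\gamma_{xy}\le3\gamma_{max}/4$, we have $q\ge p/(4\log p)$, so they agree up to logarithms.

The upper bound rests on a recursion. The equations at depth $j$ are obtained from one factor of $F$ and the inverse spectral density of the earlier vertices. That inverse is quadratic in the earlier equations. The degree in $F$ thus doubles at each step and reaches $2^b-2^a$ for the coefficient of interest.

For the lower bound we arrange $k$ blocks of series, followed by $Y$, along a path on which only neighbours are correlated. The positions are the integers from $2^a$ to $2^b$, and the layer of a position is the number of times it is divisible by $2$. The effect is then, up to sign, the product of the $k$ covariances along the path. Random rotations between the blocks hide this product, and each rotation multiplies the available information by about $T/n$. Independent rotations in different frequency bands replace $n$ by $q$.

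**Example 1.** Let $(a,b)=(1,2)$, so that $X$ and $Y$ share many mutually independent causes. Then $k=2$, and we recover the familiar square-root threshold for quadratic functionals.

**Example 2.** Let $(a,b)=(0,2)$. Here $X$ is exogenous and acts on many mediators $M$, which share many causes $W$ with $Y$. In the hard models without lags, $Y$ is correlated only with $W$, and
$$\alpha=\mathrm{Cov}(Y,W)\,\mathrm{Cov}(W,M)\,\mathrm{Cov}(M,X).$$
For fixed $\gamma_{max}$ the threshold is $n^{2/3}$. With $b=3$, it is $n^{3/4}$, $n^{5/6}$ or $n^{6/7}$ according as $a=2$, $1$ or $0$.

**Corollary 1.** *Fix $\kappa,a,b$ and $\gamma_{max}$. For large $n$ and small $\varepsilon$, the shortest record for which $\mathrm{Risk}(\mathcal L_{n,b})\le\varepsilon^2$ has length of order*
$$\varepsilon^{-2}+\varepsilon^{-2/k}\,n^{1-1/k}.$$

*Proof.* Invert the bounds of Theorem 1, using that the risk is nonincreasing in $T$. ∎

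At every fixed depth, least squares adjustment can therefore be improved by a power of $n$. No single power works for all depths.

## Minimax Rates in SCGs with Cycles

We now allow cycles, which are the main concern of Ferreira and Assaad. Small components upstream of $Y$ cost at most logarithmic factors. A cycle through $Y$ can change the exponent.

**Theorem 2.** *Fix $\kappa>1$ and integers $s\ge1$, $\gamma_{max}\ge2$ and $0\le a\le b$. Consider an adjustable effect whose cause and outcome have depths $a$ and $b$, and let*
$$k=\begin{cases}2^b-2^a&\text{if }\gamma_{xy}=0\text{ or }Y\text{ lies on no cycle},\\[2pt] 2^b&\text{otherwise.}\end{cases}$$
*There are constants $c,C>0$, depending only on $\kappa,s,\gamma_{max}$ and $b$, such that the following holds under Assumptions 1–3 for $n,T\ge C$.*

1. *If $\mathcal G_s$ has $n$ vertices and all its components have at most $s$ vertices, then*
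$$\mathrm{Risk}(\mathcal G_s)\le C\log^k(nT)\,r_k(n,T).$$
2. *If $a<b$ and $X$ is in layer $a$ of $\mathcal L^\circ_{n,b}$, then*
$$\mathrm{Risk}(\mathcal L^\circ_{n,b})\ge c\,r_k(n,T).$$

The larger degree arises because a lagged effect must be separated from an earlier effect that persists through the feedback of $Y$. This involves the conditional spectral density of $\mathcal S$, which has degree $2^b$.

**Example 3.** Let $n-1$ mutually independent series point to $Y$, so that $(a,b)=(0,1)$. Without self-loops, the record length needed for a direct effect does not grow with $n$. With self-loops everywhere, an instantaneous effect needs at most a logarithmic length, but a lagged effect needs order $\sqrt n$ up to logarithms.

## Conclusion

For Gaussian models with bounded spectrum and bounded components, two depths in the SCG, together with the presence of feedback at the outcome, determine the worst-case exponent of the record length needed for an adjustable direct effect. This exponent is strictly below that of least squares on the adjustment sets, and it approaches it exponentially fast in the depth.

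Several questions remain. A particular sparse SCG may be much easier than the layered one, and a rate for each individual graph is not known. We have not closed the logarithmic gaps. When $\gamma_{max}$ grows, our bounds also do not match for lags near $0$ or $\gamma_{max}$.

## Technical Appendix

Constants $c,C$ may change from line to line. They depend only on the parameters allowed in the theorem being proved.

### Further Necessary Definitions

**Normalized equations.** For the upper bounds, discard the series that are not ancestors of $Y$, counting $Y$ as its own ancestor. The assumptions are inherited, and $\mathcal S$ is now the only component of depth $b$. Let $K_d$ be the block-diagonal part of $K$, with one block per component. Since $\det K_d=\det K$, it is invertible on the closed unit disc. Put
$$H=K_d^{-1}K,\qquad \Psi=K_d^{-1}DK_d^{-*},\qquad\text{so that}\qquad F=H^{-1}\Psi H^{-*}.$$
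Let $\Pi_j$ project on the vertices of depth $j$, and let $H_{ji}=\Pi_jH\Pi_i$. Then $H_{jj}=\Pi_j$, and $H_{ji}=0$ for $i>j$. The matrix $\Psi$ has one block per component. Its part at depth $j$ is a Schur complement of a principal submatrix of $F$. Hence $\kappa^{-1}I\preceq\Psi\preceq\kappa I$ and $\|H\|\le\kappa$. In an acyclic SCG, $H=K$ and $\Psi=D$.

**Definition 5 (Words).** A *word of length $h$ and order $j$* is a product $M_0FM_1\cdots FM_h$ in which each $M_i$ is a product of at most $C$ matrices among $\Pi_0,\dots,\Pi_b$ and $\Pi_r\Psi^{-1}$ with $r<j$.

**Definition 6 (Stretch estimate).** A *stretch* consists of $m+2R$ consecutive observations. With $t$ ranging over its $m$ central times, put
$$\hat\Gamma(j)=\frac1m\sum_tV_{t+j}V_t^\top,\qquad \hat F=\sum_{|j|\le R}\hat\Gamma(j)z^j,\qquad F_R=\mathbb E\hat F.$$
We write $p_R=n(2R+1)$ and $\epsilon^2=1/m+p_R^{k-1}/m^k$.

For the lower bounds, fix a constant $\rho\in(0,1/4]$ that is sufficiently small in terms of $\kappa$.

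**Definition 7 (Path matrix).** Let $a<b$ and $k=2^b-2^a$. The *level* $\nu_i$ of position $i\in\{0,\dots,k\}$ is the exponent of $2$ in $2^a+i$. Thus $\nu_0=a$, $\nu_k=b$, and $\nu_i<b$ for $i<k$. Between two positions of equal level there is one of higher level.

Call $i<j$ *linked* if every position strictly between them has level below $\min\{\nu_i,\nu_j\}$. Linked positions have different levels. For $x\in[-\rho,\rho]^k$, the matrix $\Lambda(x)$ has unit diagonal. For each linked pair it has the entry
$$c_{ij}=-\prod_{i<l\le j}(-x_l)$$
in the row of the higher-level position and the column of the lower-level one. Its other entries vanish. Put $J(x)=\Lambda(x)\Lambda(x)^\top$.

**Definition 8 (Lift).** Let $w\ge2$, and let $U=(U_1,\dots,U_{k-1})$ be orthogonal $w\times w$ matrices. Put $O_0=I$, $O_i=U_i\cdots U_1$ for $0<i<k$, and $O_k=e_1^\top$. The *lift* $\Theta^U$ of a matrix $\Theta$ indexed by positions has blocks $\Theta_{ij}O_iO_j^\top$. Blocks $0,\dots,k-1$ have $w$ coordinates each, and block $k$ has one.

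After rotating the blocks, $\Theta^U$ is the direct sum of $\Theta$ and $w-1$ copies of its leading $k\times k$ submatrix. Hence $\|\Theta^U\|=\|\Theta\|$. Since column $k$ of $\Lambda$ vanishes off the diagonal, we also have $(\Lambda^{-1})^U=(\Lambda^U)^{-1}$ and $J^U=\Lambda^U(\Lambda^U)^\top$.

### Proofs of the Upper Bounds

**Lemma 1.** *For $i\le j$, $H_{ji}$ is a signed sum of at most $C$ words of order $j$ and length at most $2^j-2^i$. The same holds for $\Pi_j\Psi$ with length at most $2^j$.*

*Proof.* We have $H^{-1}=FH^*\Psi^{-1}$ and $\Pi_jH^{-1}\Pi_j=\Pi_j$. For $i<j$, the $(j,i)$ block of $H^{-1}H=I$ gives
$$H_{ji}=-\sum_{r=i}^{j-1}\sum_{l=0}^{r}\Pi_jF\,H_{rl}^*\,(\Pi_r\Psi^{-1})\,H_{ri}.$$
The adjoint of a word is a word. By induction on $j$, the words on the right have length at most $1+(2^r-2^l)+(2^r-2^i)\le2^j-2^i$. The second claim follows from $\Pi_j\Psi=\sum_{l\le j}\Pi_jFH_{jl}^*$. ∎

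**Lemma 2.** *Let $\hat F_1,\dots,\hat F_h$ be independent stretch estimates, with $h\le k$. Suppose that $F_R$ and the deterministic matrix functions $M_0,\dots,M_h$ have norm at most $C$. Let $Z$ be any entry of*
$$M_0\hat F_1M_1\cdots\hat F_hM_h-M_0F_RM_1\cdots F_RM_h.$$
*Then $\mathbb E|\int Z|^2\le C\epsilon^2$, and $\mathbb E|Z|^2\le C(2R+1)\epsilon^2$ at each frequency.*

*Proof.* For a Gaussian vector with covariance at most $\kappa I$, a quadratic form with matrix $Q$ has variance at most $2\kappa^2\|Q\|_{\mathrm F}^2$. For complex matrices $Q_j$, the form $\sum_j\mathrm{tr}(Q_j^\top\hat\Gamma(j))$ has $m$ blocks equal to $Q_j/m$ for each $j$, all in distinct places. Its variance is therefore at most $2\kappa^2\sum_j\|Q_j\|_{\mathrm F}^2/m$. With $\Delta=\hat F-F_R$, we obtain for deterministic vector functions $x,y$
$$\mathbb E|x^*\Delta y|^2\le\frac{2\kappa^2(2R+1)}{m}|x|^2|y|^2,\qquad \mathbb E\Big|\int x^*\Delta y\Big|^2\le\frac{2\kappa^2}{m}\int|x|^2|y|^2.\tag{1}$$
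The second bound uses Bessel's inequality. Summing the first over coordinate vectors $x$ gives $\mathbb E|\Delta y|^2\le2\kappa^2(p_R/m)|y|^2$.

Now substitute $\hat F_i=F_R+\Delta_i$ and expand. A term with $j\ge1$ error factors has the form $x^*\Delta_iy$, where $\Delta_i$ is the leftmost of them. Here $x$ is deterministic and bounded, and $y$ is independent of $\Delta_i$. Successive conditioning gives $\mathbb E|y|^2\le C(p_R/m)^{j-1}$ at each frequency. Apply (1) conditionally on $y$, and use $m^{-1}(p_R/m)^{j-1}\le\epsilon^2$. ∎

**Lemma 3.** *Let $\hat\Psi$ be a random Hermitian matrix with one block per component and spectrum in $[\kappa^{-1},\kappa]$. At any frequency, replacing $\Psi$ by $\hat\Psi$ in a word of order $j$ and length at most $k$ changes any given entry by at most*
$$C\max_{\mathcal C}\mathbb E\|\hat\Psi_{\mathcal C}-\Psi_{\mathcal C}\|^2$$
*in mean square. The maximum is over the components $\mathcal C$ of depth below $j$.*

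*Proof.* Telescope the difference, keeping estimated factors on the left and true factors on the right. The entry of each term is at most $C|(\hat M_i-M_i)y|$ in modulus, with $y$ deterministic and $|y|\le C$. Since $M_i$ is block diagonal and Lipschitz in each block of $\Psi$,
$$|(\hat M_i-M_i)y|^2\le C\sum_{\mathcal C}\|\hat\Psi_{\mathcal C}-\Psi_{\mathcal C}\|^2|y_{\mathcal C}|^2 .$$
Take expectations. ∎

**Proof of Theorem 1, part 1.** Take $R=b\gamma_{max}$. The polynomial $K^{-1}=\sum_{r\le b}(I-K)^r$ has degree at most $R$. Thus $F_R=F$, and stretches separated by $R$ unused times are independent. Since $T\ge C(\gamma_{max}+1)$, the record contains $(b+1)k$ such stretches with $m\ge cT$.

We proceed in stages $j=0,\dots,b$, each with $k$ fresh stretches. To evaluate a word at stage $j$, replace its factors $F$ by distinct stretch estimates from that stage, and replace $\Psi=D$ by the estimates from earlier stages.

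At stage $j<b$, estimate each noise variance at depth $j$ by evaluating the words for $\Pi_j\Psi$ and averaging the relevant diagonal entry over $\omega$. Take the real part and clip it to $[\kappa^{-1},\kappa]$. These words have length at most $2^{b-1}\le k$. At stage $b$, estimate
$$\alpha=-\int z^{-\gamma_{xy}}H_{YX}$$
from the words for $H_{ba}$, again taking the real part.

Conditionally on the earlier stages, Lemma 2 bounds the mean squared error due to the fresh stretches by $C\epsilon^2$. By induction and Lemma 3, the error due to the earlier estimates obeys the same bound. Hence $\mathbb E(\hat\alpha-\alpha)^2\le C\epsilon^2$. Since $p_R\le Cp$ and $\hat\alpha$ is clipped, this is the claim. ∎

**Lemma 4.** *If the effect is adjustable, then $Y$ is the only child of $X$ in $\mathcal S$, where a self-loop makes $X$ its own child. If moreover $\gamma_{xy}=0$, then $X\notin\mathcal S$.*

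*Proof.* Suppose that $W\ne Y$ is a child of $X$ in $\mathcal S$, and take a directed path from $W$ to $Y$ inside $\mathcal S$. If it contains $X$, then $X\in\mathcal S$ lies on a cycle avoiding $Y$, which is excluded case 1. Otherwise, prefixing $X$ gives excluded case 2. If $X\in\mathcal S$ and $\gamma_{xy}=0$, a directed path from $Y$ to $X$, read backwards, gives excluded case 2. ∎

**Proof of Theorem 2, part 1.**

*Step 1: approximate independence.* Consecutive groups of $\gamma_{max}$ observations form a stationary Gaussian Markov chain. Let $f$ and $g$ be unit-variance linear functions of two adjacent groups. Their coefficient vectors have squared norm at least $\kappa^{-1}$, so $\mathrm{Var}(f-g)\ge2\kappa^{-2}$. Their correlation is thus at most $\lambda=1-\kappa^{-2}$.

By the Markov property, groups $r$ apart have canonical correlations at most $\lambda^r$. This gives $\|\Gamma(j)\|\le\kappa\lambda^{\lfloor|j|/\gamma_{max}\rfloor}$. It also bounds the mutual information between the past up to one group and the future from $r$ groups later by $-\frac{n\gamma_{max}}2\log(1-\lambda^{2r})$.

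Take $R=\lceil C\log(nT)\rceil$. Then $\|F-F_R\|\le1/T$. By Pinsker's inequality, $(b+1)k$ stretches separated by $R$ times are within total variation $1/T$ of independent ones. The loss is bounded, so treating them as independent costs $C/T$. We may take $m\ge cT$, because otherwise $T\le CR$ and the claimed bound is trivial.

*Step 2: estimation at each frequency.* Run the same stages without averaging over $\omega$. Project each estimated block of $\Psi$, in Frobenius norm, on the convex set of Hermitian matrices with spectrum in $[\kappa^{-1},\kappa]$. A block has at most $s^2$ entries. By Lemmas 2 and 3 and induction, each block has mean squared error at most $CR\epsilon^2$ at each frequency.

Stage $b$ estimates the column $h=H_{\mathcal S,X}$ with the same error, and we project this estimate on the ball of radius $\kappa$. When $k=2^b$, stage $b$ also estimates $\Psi_{\mathcal S}$ with that error. All the words used have length at most $k$, since $a<b$ in the first case of the definition of $k$ by Lemma 4.

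*Step 3: recovering the coefficient.* Let $K_{\mathcal S}$ be the diagonal block of $K$ at $\mathcal S$, and define the row polynomial $\varphi=e_Y^\top K_{\mathcal S}(0)^{-1}K_{\mathcal S}$. Then $\varphi h=e_Y^\top K_{\mathcal S}(0)^{-1}K_{\mathcal S,X}$. By Lemma 4, the coefficient of $z^{\gamma_{xy}}$ in $K_{\mathcal S,X}$ is $-\alpha e_Y$. Acyclicity of $A_0$ gives $K_{\mathcal S}(0)^{-1}$ a unit diagonal. Therefore
$$\alpha=-\int z^{-\gamma_{xy}}\varphi h.\tag{2}$$
If $Y$ lies on no cycle, then $\varphi=1$. If $\gamma_{xy}=0$, we may replace $\varphi$ by its constant coefficient $e_Y^\top$, because $\varphi$ and $h$ contain no negative powers of $z$. In both cases the estimate of $h$ suffices.

Otherwise $k=2^b$, and we estimate $\varphi$ too. For every row polynomial $\psi$ without constant term,
$$\int\varphi\Psi_{\mathcal S}\psi^*=e_Y^\top K_{\mathcal S}(0)^{-1}D_{\mathcal S}\int K_{\mathcal S}^{-*}\psi^*=0 .$$
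So $\varphi$ minimizes $\int\varphi\Psi_{\mathcal S}\varphi^*$ among complex row polynomials of degree at most $\gamma_{max}$ with constant coefficient $e_Y^\top$. The minimum is at most $\kappa$. Since $\varphi\Psi_{\mathcal S}\varphi^*$ is constant in $\omega$, it follows that $|\varphi|\le\kappa$.

Let $\hat\varphi$ solve the same problem with $\hat\Psi_{\mathcal S}$, and put $\psi=\hat\varphi-\varphi$. The two orthogonality relations give
$$\int\psi\hat\Psi_{\mathcal S}\psi^*=\int\varphi(\Psi_{\mathcal S}-\hat\Psi_{\mathcal S})\psi^*,\qquad\text{whence}\qquad\int|\psi|^2\le\kappa^4\int\|\hat\Psi_{\mathcal S}-\Psi_{\mathcal S}\|^2 .$$
In all cases, substituting the estimates in (2) gives mean squared error at most
$$CR\epsilon^2\le C\log^k(nT)\,(1/T+n^{k-1}/T^k).$$
Taking the real part and clipping completes the proof. ∎

### Proofs of the Lower Bounds

**Lemma 5.** *The matrix $J(x)$ is tridiagonal, with $J_{i-1,i}=x_i$. Its diagonal entries lie in $[1,1+\rho]$ and depend only on $x_1^2,\dots,x_k^2$. Its spectrum lies in $[1-2\rho,1+3\rho]$. Moreover,*
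$$-(\Lambda(x)^{-1})_{k0}=(-1)^{k-1}x_1\cdots x_k .$$

*Proof.* A position is linked to at most one higher-level position on each side. Fix $i<j$ and consider $J_{ij}=\sum_l\Lambda_{il}\Lambda_{jl}$. The terms $l\in\{i,j\}$ contribute $c_{ij}$ if $i$ and $j$ are linked, and zero otherwise.

Another term contributes only if $l$ is linked to both and has lower level than both. This happens exactly when $i$ and $j$ are linked and nonadjacent, and $l$ is the unique highest position between them. That term equals $c_{il}c_{lj}=-c_{ij}$. So only adjacent pairs survive, and they give $c_{i-1,i}=x_i$.

Each diagonal entry is $1$ plus a sum of squared monomials, which is at most $2\rho^2/(1-\rho^2)\le\rho$. Gershgorin's theorem gives the spectrum.

Finally, $-(\Lambda^{-1})_{k0}$ is the coefficient of coordinate $0$ in the regression of coordinate $k$ on the others under $\mathcal N(0,J)$. It equals $x_k(J'^{-1})_{k-1,0}$, where $J'$ is the leading $k\times k$ submatrix. Since $\det J'=1$, the cofactor formula gives the result. ∎

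The next lemma supplies the factor lost at each rotation.

**Lemma 6.** *Let $u,u'\in\mathbb R^w$ be unit vectors, and let $E$ be the span of $N$ independent standard Gaussian vectors. There is an orthogonal matrix $Q$, measurable in $(u,u',E)$, that fixes $E$ pointwise and satisfies*
$$\mathbb E|u-Qu'|^2\le\min\Big\{1,\frac N{w-1}\Big\}\,|u-u'|^2 .$$

*Proof.* If $N\ge w-1$, take $Q=I$. Otherwise let $P$ project on $E$, and let $P^\perp=I-P$. Let $Q$ be the reflection that exchanges the directions of $P^\perp u'$ and $P^\perp u$, or the identity if they agree. With $u_\pm=u\pm u'$,
$$|u-Qu'|^2=|Pu_-|^2+\big(|P^\perp u|-|P^\perp u'|\big)^2 .$$
The first term has mean $(N/w)|u_-|^2$. The second vanishes if $u_+=0$. If $u_+\ne0$, we use
$$|P^\perp u|^2-|P^\perp u'|^2=\langle u_-,P^\perp u_+\rangle,\qquad |P^\perp u|+|P^\perp u'|\ge|P^\perp u_+| .$$
The second term is thus at most $\langle u_-,y\rangle^2$, where $y=P^\perp u_+/|P^\perp u_+|$.

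The law of $y$ is invariant under orthogonal maps fixing $u_+$. Its component orthogonal to $u_+$ has squared norm $|Pu_+|^2/|u_+|^2$, with mean $N/w$. As $u_-\perp u_+$, we get $\mathbb E\langle u_-,y\rangle^2=N|u_-|^2/(w(w-1))$. The two bounds add up to $N|u_-|^2/(w-1)$. ∎

**Lemma 7.** *Fix $g_1,\dots,g_N\in[0,1]$, and put $x^\theta=(\rho,\dots,\rho,\theta)\in\mathbb R^k$ for $|\theta|\le\rho$. Draw $U_1,\dots,U_{k-1}$ independently from Haar measure. Given $U$, draw independent vectors $G_t\sim\mathcal N(0,J(g_tx^\theta)^U)$. The marginal law $\mathbb P_\theta$ of $(G_1,\dots,G_N)$ satisfies*
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{-\theta})\le\frac{4\theta^2N}{\rho}\min\Big\{1,\frac N{w-1}\Big\}^{k-1}.$$

*Proof.* Let $L_{i,t}\sim\mathcal N(0,I_w)$ be independent, for $1\le i\le k$ and $1\le t\le N$. Put $u_0=e_1$ and $u_i=U_iu_{i-1}$. Writing $x=g_tx^\theta$, we realize the blocks of $G_t$ as
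$$G^i_t=\sqrt\rho\,L_{i+1,t}+\frac{x_i}{\sqrt\rho}U_iL_{i,t}+\zeta_{i,t}\quad(0\le i<k),\qquad G^k_t=\frac{x_k}{\sqrt\rho}\,u_{k-1}^\top L_{k,t}+\zeta_{k,t}.$$
The middle term is absent for $i=0$. The $\zeta_{i,t}$ are independent isotropic Gaussians that bring the variances up to $J_{ii}$. By Lemma 5, their variances are at least $1-2\rho\ge1/2$ and do not depend on the sign of $\theta$.

We build a sample from $\mathbb P_{-\theta}$ on the same probability space. Start from $u_0'=-e_1$. For $i=1,\dots,k-1$, apply Lemma 6 to $u_{i-1}$, $u'_{i-1}$ and the span of $L_{i,1},\dots,L_{i,N}$. Call the resulting matrix $Q_i$, and put
$$U_i'=U_iQ_i,\qquad u_i'=U_i'u_{i-1}' .$$
Given all the $L$ and $\zeta$ variables and $U_1,\dots,U_{i-1}$, the matrix $U_i'$ is Haar distributed. So the $U'_i$ are independent Haar matrices, independent of the $L$ and $\zeta$ variables. Using $(U',-\theta)$ in place of $(U,\theta)$ therefore gives a sample with law $\mathbb P_{-\theta}$.

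Since $U_i'L_{i,t}=U_iL_{i,t}$, the two samples coincide in all blocks $i<k$. In block $k$, the signs of $-\theta$ and $-e_1$ cancel, and the only change is that $u_{k-1}'$ replaces $u_{k-1}$.

The pair $(u_{i-1},u'_{i-1})$ is independent of the $L_{i,t}$, and $|u_i-u_i'|=|u_{i-1}-Q_iu'_{i-1}|$. Lemma 6 gives
$$\mathbb E|u_{k-1}-u'_{k-1}|^2\le4\min\{1,N/(w-1)\}^{k-1}.$$
Condition on everything except the $\zeta_{k,t}$. The two conditional laws differ by a Gaussian shift, with divergence at most
$$\frac{\theta^2}{\rho}\sum_t\langle u_{k-1}-u'_{k-1},L_{k,t}\rangle^2 .$$
The $L_{k,t}$ are independent of $u_{k-1}-u'_{k-1}$. Taking expectations and using the joint convexity of the divergence proves the lemma. ∎

We use Le Cam's method in the following form.

**Lemma 8.** *Let $\mathcal G_s$ be $\mathcal L_{n,b}$, or $\mathcal L^\circ_{n,b}$ with $\gamma_{max}\ge1$. Consider two priors on models that satisfy Assumptions 1 and 2, satisfy Assumption 3 strictly, and have SCGs contained in $\mathcal G_s$. Suppose that the effect equals $\alpha_0$ under one prior and $\alpha_1$ under the other. If the two laws of the record are within total variation $1/2$, then $\mathrm{Risk}(\mathcal G_s)\ge(\alpha_1-\alpha_0)^2/8$.*

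*Proof.* We have $(\hat\alpha-\alpha_0)^2+(\hat\alpha-\alpha_1)^2\ge(\alpha_1-\alpha_0)^2/2$. Integrating against the minimum of the two densities bounds the average of the two Bayes risks as claimed.

By placing small coefficients on the missing edges, each of these models is a limit of admissible models whose SCG is exactly $\mathcal G_s$. The risk of a clipped estimator is continuous in the coefficients. So the supremum in Definition 2 is at least its risk at each of these models. ∎

**Proof of Theorem 1, part 2.** Take $w=\lfloor(n-1)/(bk)\rfloor$, so that $w-1\ge cn$. Place block $i$ in layer $\nu_i$, with $X$ as the first coordinate of block $0$ and $Y$ as block $k$. All unused series are independent standard white noises.

*Step 1: frequency bands.* Let $B=\lfloor c_0\mu/\log p\rfloor$ if this number is at least $2$ and $T\le p$. Otherwise let $B=1$. The small constant $c_0$ is fixed in Step 2. Divide the range $[0,\pi]$ of $|\omega|$ into $B$ equal intervals, which defines $B$ symmetric bands.

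For each band $\beta$ we need a real even trigonometric polynomial $g_\beta$ with values in $[0,1]$. It must be at least $1/2$ on the middle third of the band and at most $p^{-3}$ outside the band. If $B=1$, take $g_1=1$, of degree $0$.

If $B>1$, convolve the indicator of the middle two thirds of the band with a Fejér kernel of degree $CB$. The result $f$ is at least $2/3$ on the middle third and at most $1/3$ outside the band. Let $g_\beta=\Pr\{\mathrm{Bin}(r,f)>r/2\}$ with $r=\lceil54\log p\rceil$. Hoeffding's inequality gives the required bounds, and the degree is at most $CB\log p$.

*Step 2: the models.* Draw independent Haar tuples $U^1,\dots,U^B$ and put
$$\tilde K(\omega)=I+\sum_{\beta=1}^B\big(\Lambda(g_\beta(\omega)x^\theta)^{-1}-I\big)^{U^\beta}.$$
The entries of $\Lambda(x)^{-1}-I=\sum_{r=1}^b(I-\Lambda(x))^r$ are polynomials in $x$ of degree at most $bk$ without constant term. They vanish unless the row has higher level than the column. So $\tilde K$ is a real even trigonometric polynomial. For small $c_0$, its degree is bounded by an integer $\delta$ with $b\delta\le\mu$, where $\delta=0$ if $B=1$.

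Let $\tilde V$ solve the equations with filter $\tilde K$ and standard white noise. We remove negative lags by delaying each series $v$ by $\tau_v$. Take $\tau_v=\delta\nu_i$ on block $i<k$, and $\tau_Y=a\delta+\gamma_{xy}$. All delays lie in $[0,\gamma_{max}]$. The delayed process $V$ has
$$K_{uv}=z^{\tau_u-\tau_v}\tilde K_{uv}.$$
Off the diagonal, the lags lie in $[0,b\delta]$ in rows other than $Y$, and in $[\gamma_{xy}-b\delta,\gamma_{xy}+b\delta]$ in row $Y$. Both ranges are inside $[0,\gamma_{max}]$. This is a linear dynamic SCM with $\det K=1$ and SCG contained in $\mathcal L_{n,b}$.

Since $\tau_Y-\tau_X=\gamma_{xy}$, Lemma 5 gives
$$\alpha=-\int\tilde K_{YX}=(-\rho)^{k-1}\theta\sum_\beta\int g_\beta^k .\tag{3}$$
The sum is at least $2^{-k}/3$, and $\alpha$ does not depend on the rotations.

On band $\beta$, the terms of $\tilde K$ from other bands have total norm at most $CBp^{-3}\le Cp^{-2}$. There the spectral density $\tilde F=\tilde K^{-1}\tilde K^{-\top}$ satisfies
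$$\big\|\tilde F(\omega)-J(g_\beta(\omega)x^\theta)^{U^\beta}\big\|\le Cp^{-2},\tag{4}$$
and the error is zero if $B=1$. Delays preserve the eigenvalues of the spectral density. So Assumption 3 holds strictly when $\rho$ is small and $n\ge C$.

*Step 3: reduction to independent vectors.* We use circulant embedding (Wood and Chan 1994). The function $\tilde F$ is real, even and symmetric, of degree at most $2b\delta\le\gamma_{max}$. Put $T'=T+2\gamma_{max}\le3T$ and $\omega_j=2\pi j/T'$, read modulo $2\pi$. Given the rotations, draw independent $G_j\sim\mathcal N(0,\tilde F(\omega_j))$ for $0\le j<T'$. The process
$$t\mapsto T'^{-1/2}\sum_j(\cos\omega_jt+\sin\omega_jt)\,G_j$$
has as autocovariance the $T'$-periodization of that of $\tilde V$. The two agree at all lags below $T+\gamma_{max}$. The record of $V$ is a function of $T+\gamma_{max}$ consecutive values of $\tilde V$. It can thus be simulated exactly from the $G_j$, by a map that depends on neither $\theta$ nor the rotations.

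Replace each covariance $\tilde F(\omega_j)$ by its approximation in (4). If $B>1$, then $T'\le3p$, and the conditional divergence incurred is at most $CT'np^{-4}\le Cp^{-2}$. In every case the replacement costs at most $1/8$ in total variation under each prior.

*Step 4: conclusion.* After this replacement the bands are independent. Each contains at most $T'/B+2\le3T'/B$ frequencies. Summing Lemma 7 over the bands, the divergence between the priors with parameters $\theta$ and $-\theta$ is at most
$$C\theta^2\,T\min\{1,T/(nB)\}^{k-1}.$$
Take $\theta^2=c\,r_k(nB,T)$, with $c$ so small that $|\theta|\le\rho$ and this divergence is at most $1/8$. By Pinsker's inequality, the two laws of the record are within total variation $1/4+2/8=1/2$. Lemma 8 and (3) give $\mathrm{Risk}\ge c\,r_k(nB,T)$.

If $T\le p$, then $nB\ge cq$. If $T>p$, then $r_k(q,T)\le2/T$ because $q\le p$. The claim follows in both cases. ∎

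**Proof of Theorem 2, part 2.** If $\gamma_{xy}=0$, the preceding proof applies unchanged, since Lemma 8 allows self-loops to be added.

Suppose that $\gamma_{xy}\ge1$. We fold both ends of a path onto the series $Y$. Use Definitions 7 and 8 with $(b,b+1)$ in place of $(a,b)$, so that $k=2^b$, and take $w=\lfloor(n-1)/(bk)\rfloor$. The inner blocks $1,\dots,k-1$ have levels below $b$. Place each in the layer given by its level, without using $X$. The series $X$ and all unused series are independent standard white noises.

Given Haar rotations $U$, let $G_t\sim\mathcal N(0,J(x^\theta)^U)$ be independent for $t\in\mathbb Z$. Let $W_t$ collect the inner blocks. Let $G'_t$ be the first coordinate of block $0$, and let $G''_t$ be block $k$. Positions $0$ and $k$ are linked, so
$$G'_t=f_0^\top W_t+\varepsilon'_t,\qquad G''_t=f_1^\top W_t\pm\sigma\varepsilon_t'+\varepsilon''_t,\qquad\sigma=\rho^{k-1}|\theta|,$$
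for some vectors $f_0,f_1$. Here $\varepsilon'$ and $\varepsilon''$ are standard white noises, independent of each other and of $W$. The two signs correspond to the two signs of $\theta$.

Let $z$ also denote the backshift operator, and let $\zeta$ be a further independent standard white noise. Put
$$Z_t=G_t''+G'_{t-1}+\sqrt\sigma(\zeta_t+\zeta_{t-1})=(f_1+zf_0)^\top W_t+\eta_t .$$
The Gaussian process $\eta$ is independent of $W$. With $v=2+2\sigma+\sigma^2$, its spectral density is $v$ under the minus sign and $v+4\sigma\cos\omega$ under the plus sign.

Choose $\lambda\in(-1,0)$ with $-2\lambda/(1+\lambda^2)=4\sigma/v$. Then $v+4\sigma\cos\omega$ is proportional to $|1-\lambda z|^2$, and $2\sigma/3\le|\lambda|\le2\sigma$. The observed series are $X$, the unused series, and
$$W^\circ=(1-\lambda z)^{-1}W,\qquad Y=2^{-1/2}(1-\lambda z)^{-1}Z+\rho\,z^{\gamma_{xy}-1}X .$$
The equations of $W^\circ$ are those of $W$ multiplied by $1-\lambda z$. They use only self-loops and edges to higher layers, at lags $0$ and $1$. For $Y$ there are two cases.

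- Under the plus sign, $(1-\lambda z)^{-1}\eta$ is white. The structural equation is
$$Y=2^{-1/2}(f_1+zf_0)^\top W^\circ+\rho z^{\gamma_{xy}-1}X+\text{white noise},$$
so $\alpha=0$.
- Under the minus sign, $\eta$ is white. The structural equation is
$$(1-\lambda z)Y=(1-\lambda z)\big[2^{-1/2}(f_1+zf_0)^\top W^\circ+\rho z^{\gamma_{xy}-1}X\big]+2^{-1/2}\eta,$$
so $\alpha=-\lambda\rho$.

Both models are stable, have lags at most $\max\{2,\gamma_{xy}\}\le\gamma_{max}$, and have SCGs contained in $\mathcal L^\circ_{n,b}$. Their effects differ by at least $c|\theta|$.

The spectral density of $(W_t,(G_t''+G'_{t-1})/\sqrt2)$ is a compression of $J^U$, so it is within $3\rho$ of the identity. The remaining operations change it by at most an absolute constant times $\rho$. Hence Assumption 3 holds strictly for small $\rho$.

Finally, the values at times $0,\dots,T$ of $G^\circ=(1-\lambda z)^{-1}G$ can be simulated exactly from $G_0,\dots,G_T$, by setting
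$$G_0^\circ=G_0/\sqrt{1-\lambda^2},\qquad G_t^\circ=\lambda G_{t-1}^\circ+G_t .$$
The record is obtained from these values and independent randomness, by a rule that depends on neither $U$ nor the sign of $\theta$. Lemma 7 with $N=T+1$ bounds the divergence between the two laws of the record by $C\theta^2T\min\{1,T/n\}^{k-1}$. Taking $\theta^2=c\,r_k(n,T)$ and applying Pinsker's inequality and Lemma 8 completes the proof. ∎
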